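# A sharp threshold for selecting reliable biomarkers one omic layer at a time

Claude

*Autonomous unpublished manuscript*

**Stabl integrates multi-omic data by selecting features against artificial noise within each layer and fitting one model to their union. Here we study how far this design can be improved, for Gaussian linear models with $p$ features, $L\ge2$ layers and a feature correlation matrix of condition number at most $\kappa$. The answer changes at exactly $\kappa_L=(\sqrt{2L}+\sqrt{L+1})^2/(L-1)$, which is 13.9 for two layers and 9.9 for three. Below $\kappa_L$, given the within-layer correlations and at fixed sparsity and $R^2$, $O(\log p)$ samples yield a sparse panel that controls false discoveries in each layer and retains a fixed fraction of the explainable variance. At or above $\kappa_L$, there are models whose $2L$ true biomarkers can be recovered jointly from $O(\log p)$ samples, but in which any layerwise selector with $o(\sqrt p)$ samples does hardly better than ignoring the data, if it must control the within-layer false discovery rate for all coefficient vectors. In the large-sample limit, the same threshold decides whether Lasso-based Stabl can miss every true biomarker. We also find Stabl's exact worst-case predictivity in that limit.**

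A biomarker panel should be small, contain few false discoveries and predict the outcome well. Hédou et al. [1] call these goals sparsity, reliability and predictivity. They pursue all three with Stabl, which combines stability selection [2] with artificial features such as Model-X (MX) knockoffs [3]. For multi-omic data, Stabl runs separately on each layer, calibrates a threshold there, and merges the selected features into a final regression. This scheme is offered as an alternative to early fusion, which concatenates the layers, and late fusion, which combines their predictions [4]. The theory in ref. 1 concerns a single run, and the evidence for the merged panel is empirical.

It is classical that omitting correlated covariates changes regression coefficients. Methods for distributed features respond by decorrelating the data [5] or by exchanging information over several rounds [6]. When no error control is required, working layer by layer costs only a bounded factor. Das and Kempe [7] showed that ranking features by their population correlations with the outcome retains at least a fraction $1/\kappa$ of the explainable variance. Recent work benchmarked against Stabl analyzes aggregation over splits of the samples [8]. To our knowledge, the cost of requiring reliability within each layer has not been determined.

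We show that this cost has a phase transition at a small, explicit condition number. Beyond it, no choice of learner, artificial features or threshold gives a layerwise method a uniform guarantee of all three goals.

## Results

### Each layer defines its own informative features

Let $y=x^\top\beta+\varepsilon$, and let $S$, the support of $\beta$, be the set of true biomarkers. Call a feature *layer-informative* if it has a nonzero coefficient in the population regression of $y$ on its own layer. Write $S^\circ$ for the set of these features. A feature outside $S^\circ$ is exchangeable with an MX knockoff built within its layer [3], so per-layer error control is control relative to $S^\circ$.

The two sets can be disjoint. Take layers $\{1,2\}$ and $\{3,4\}$, with $y=x_1+x_3+\varepsilon$ and correlation matrix

$$
\Sigma=\begin{pmatrix}1&1/\sqrt2&-1/2&0\\ 1/\sqrt2&1&0&1/2\\ -1/2&0&1&1/\sqrt2\\ 0&1/2&1/\sqrt2&1\end{pmatrix}.
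$$

Then $\mathbb E[y\mid x_1,x_2]=x_2/\sqrt2$ and $\mathbb E[y\mid x_3,x_4]=x_4/\sqrt2$. Each true biomarker is null in its own layer. The condition number is $7+4\sqrt3\approx13.9$, and our first result shows that no two-layer example, of any dimension, is better conditioned.

### A threshold for sparse, reliable and predictive panels

We measure the predictivity $\Pi(T)$ of a panel $T$ as the fraction of the explainable variance captured by the best predictor based on $T$.

If $\kappa<\kappa_L$, some true biomarkers are always layer-informative. Together they have predictivity bounded below by a positive constant depending only on $\kappa$ and $L$. If $\kappa\ge\kappa_L$, there are models with $2L$ true biomarkers in which any $m$ layer-informative features have predictivity at most $16m/p$ (Theorem 1; see 'Theoretical guarantees' in Methods). This obstruction persists with unlimited data.

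### An exponential gap in sample size

Below the threshold, an explicit layerwise selector finds a sparse, reliable and predictive panel from $O(\log p)$ samples, at fixed sparsity and $R^2$ (Theorem 2a).

Above the threshold, one might hope to exploit the slack in a false discovery rate (FDR) of $q$, by reporting the true biomarkers among many layer-informative features. With $o(\sqrt p)$ samples this fails, provided that FDR control must hold for every coefficient vector, as it does for the knockoff filter. For any $\delta>0$, there are models in which the expected predictivity is then at most $(1+\delta)q+o(1)$ (Theorem 2b). The bound allows panels of any size and full knowledge of $\Sigma$.

For comparison, a rule that ignores the data, reporting every feature with probability $q$ and none otherwise, attains expected predictivity $q$. Early fusion recovers $S$ exactly in the same models from $O(\log p)$ samples.

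### Exact large-sample limits of Stabl

Stabl reports an estimated false discovery proportion $q_+$ instead of fixing a level, so we analyze it separately. We use the Lasso as base learner, fix $p$ and let $n\to\infty$ (Assumption 1 and Theorem 3).

Its panel can be disjoint from $S$ if and only if $\kappa\ge\kappa_L$. This can happen while every layer reports an arbitrarily small $q_+$. There is no conflict with the bounds in ref. 1, because the selected features are informative within their layers.

Stabl's worst-case predictivity in this limit is exactly $h(K_L)$, where

$$
h(K)=\frac{4K}{(1+K)^2},\qquad K_L=\kappa\,\frac{1+(L-1)\kappa}{\kappa+L-1}. \tag{1}
$$

No rule confined to layer-informative features has a better worst case. Univariate screening, which makes no reliability claim, guarantees a value approaching $h(\kappa)$ as its panel grows relative to $|S|$ (Proposition 1). This is strictly larger when $L\ge3$ and $\kappa>1$ (Table 1).

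**Table 1 | Thresholds and large-sample predictivity guarantees**

| Number of layers $L$ | 2 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|
| Threshold $\kappa_L$ | 13.93 | 9.90 | 7.87 | 5.83 |
| Stabl, $h(K_L)$ at $\kappa=10$ | 0.33 | 0.20 | 0.13 | 0.04 |
| Screening, $h(\kappa)$ at $\kappa=10$ | 0.33 | 0.33 | 0.33 | 0.33 |

## Discussion

The obstruction comes from certifying features before the layers are merged. Layerwise screening without certification retains a constant fraction of the signal for every fixed $\kappa$, and joint certification succeeds in our hard models. This suggests screening within layers and testing only after merging.

The closest mathematical antecedent is Strang's theorem on Jordan products [9]. For positive definite matrices with condition numbers $\kappa_A$ and $\kappa_B$, the matrix $AB+BA$ is positive definite if $(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)<2$. This implies $S\cap S^\circ\neq\emptyset$ for $\kappa<3+2\sqrt2$, which is the limit of $\kappa_L$. Lemma 2 below gives the exact threshold for each finite $L$ and also controls predictivity.

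Several other tools are borrowed. The averaging identity in Lemma 1 is standard [10]. The function $h$ comes from the Kantorovich inequality [11], and $K_2=\kappa$ agrees with the known optimality of two-block diagonal scaling [12]. The second-moment step in Theorem 2b follows lower bounds for detection in regression [13], and the Lasso argument follows Zhao and Yu [14].

These are worst-case results for Gaussian linear models. They do not show that the clinical panels in ref. 1 are wrong. The threshold $\kappa_L$ and the value $h(K_L)$ are exact, but the constants in Theorems 1a and 2a are small and have not been optimized. We also do not claim that order $\sqrt p$ samples suffice above the threshold.

## Methods

### Notations

We observe $n$ independent copies of $(x,y)$, collected in $(X,Y)$, where

$$
x\sim\mathcal N(0,\Sigma),\qquad y=x^\top\beta+\varepsilon ,
$$

and $\varepsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $x$. The features are partitioned into layers $G_1,\dots,G_L$, with $L\ge2$. The class $\mathcal M(L,\kappa)$ consists of all such models, of any dimension, in which $\beta\ne0$ and $\Sigma$ is a correlation matrix whose extreme eigenvalues satisfy $\lambda_{\max}/\lambda_{\min}\le\kappa$.

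Let $D$ be the block-diagonal part of $\Sigma$, with blocks $D_1,\dots,D_L$. Put

$$
c=\Sigma\beta,\qquad b=D^{-1}c,\qquad v=\beta^\top\Sigma\beta,\qquad V=v+\sigma^2,\qquad R^2=v/V .
$$

The restriction of $b$ to $G_l$ is the coefficient vector of the regression of $y$ on layer $l$. Thus $S=\operatorname{supp}\beta$ and $S^\circ=\operatorname{supp}b$. Predictivity is

$$
\Pi(T)=\frac{c_T^\top\Sigma_{TT}^{-1}c_T}{v}=\max_{u\neq0,\ \operatorname{supp}u\subseteq T}\frac{(u\cdot c)^2}{v\,u^\top\Sigma u}, \tag{2}
$$

with $\Pi(\emptyset)=0$. It is monotone in $T$. We write $\|\cdot\|$ for the Euclidean and operator norms, and set

$$
\alpha=\frac1L,\qquad\gamma=1+2\alpha,\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad\Delta=\frac{1+\alpha}{2}-\rho^2 .
$$

Then $\kappa<\kappa_L$ if and only if $\Delta>0$.

### Layerwise selectors

A *layerwise selector* returns $\hat S=\bigcup_l\hat S_l$, where $\hat S_l\subseteq G_l$ depends only on $Y$, the columns of $X$ in $G_l$, the matrix $\Sigma$ and a shared random seed. For $q\in(0,1)$, it is *$q$-reliable* if

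$$
\mathbb E\,\frac{|\hat S_l\setminus S^\circ|}{|\hat S_l|\vee1}\le q\qquad\text{for every } l,\ \beta\in\mathbb R^p \text{ and } \sigma>0 .
$$

Running the MX knockoff+ filter in each layer gives an example [3].

For selectors that use $\Sigma$ only through $D$, this property is also necessary for controlling the FDR of $\hat S$ relative to the true support in all models. To see this, replace $\Sigma$ by $D$ and $\beta$ by $b\mathbf 1_{G_l}$, keeping $V$ fixed. The data of layer $l$ keep their distribution, the true support becomes $S^\circ\cap G_l$, and every selection from another layer is false.

### Stabl

In each layer, Stabl [1] appends one artificial feature per original feature to form a matrix $\mathbb X$. On random subsamples of size $\lfloor n/2\rfloor$, it minimizes $\|Y-\mathbb Xu\|^2+\lambda\|u\|_1$ for $\lambda$ in a finite grid $\Lambda_n$. Let $f_j$ be the largest selection frequency of feature $j$ over the grid. Stabl selects the original features with $f_j\ge\theta$, where $\theta\in[0,1]$ minimizes

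$$
\frac{1+\#\{\text{artificial } j:f_j\ge\theta\}}{1\vee\#\{\text{original } j:f_j\ge\theta\}} . \tag{3}
$$

The minimum value is $q_+$.

**Assumption 1.** The model and the number of subsamples are fixed as $n\to\infty$, with $\min\Lambda_n/\sqrt n\to\infty$ and $\max\Lambda_n/n\to0$. In layer $l$, the artificial features are either independent random permutations of the columns, or Gaussian MX knockoffs whose cross-covariance with the originals is $D_l-\nu I$, for a fixed $0<\nu<2\lambda_{\min}(D_l)$.

Only Theorem 3 uses this assumption.

### Theoretical guarantees

**Theorem 1.**

(a) If $\kappa<\kappa_L$, every model in $\mathcal M(L,\kappa)$ satisfies $\Pi(S\cap S^\circ)\ge\Delta^2/72$.

(b) If $\kappa\ge\kappa_L$, then for all large $p$ there is a model in $\mathcal M(L,\kappa)$ with $|S|=2L$, $S\cap S^\circ=\emptyset$, and $\Pi(T)\le16|T|/p$ for every $T\subseteq S^\circ$.

**Theorem 2.** Let $q\in(0,1)$.

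(a) Let $\kappa<\kappa_L$ and $k\ge1$. For an absolute constant $C$, there is a $q$-reliable layerwise selector that uses $\Sigma$ only through $D$, keeps at most $\lceil Ck/\Delta^2\rceil$ features per layer, and has the following property. In every model in $\mathcal M(L,\kappa)$ with $|S|\le k$,

$$
n\ge\frac{Ck\log(p/q)}{R^2\Delta^2}\quad\Longrightarrow\quad\mathbb P\Big(\hat S\subseteq S^\circ\text{ and }\Pi(\hat S)\ge\frac{\Delta^2}{288}\Big)\ge1-\frac{2q}{p}.
$$

(b) Let $\kappa\ge\kappa_L$, and fix an integer $g\ge2$. For all large $p$ there are models in $\mathcal M(L,\kappa)$, with $|S|=2L$ and $R^2=L/(L+8g)$, for which the following holds. If $p\to\infty$ and $n=o(\sqrt p)$, every sequence of $q$-reliable layerwise selectors satisfies

$$
\mathbb E\,\Pi(\hat S)\le\max_l\mathbb P(\hat S_l\ne\emptyset)\le\frac{g}{g-1}\,q+o(1).
$$

In these models, a selector that sees all layers and knows $\Sigma$ returns exactly $S$, with probability at least $1-2q/p$, from $O((L+g)\log(p/q))$ samples.

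**Theorem 3.** Under Assumption 1, each of the following statements about Stabl's panel $\hat S$ holds with probability tending to one.

(a) If $\kappa<\kappa_L$, then $\hat S\cap S\neq\emptyset$ in every model in $\mathcal M(L,\kappa)$. If $\kappa\ge\kappa_L$, then for each integer $t\ge2$ there is a model in the class in which $|\hat S|=|S|=Lt$, $\hat S\cap S=\emptyset$, and $q_+=1/t$ in every layer.

(b) For every $\kappa\ge1$, we have $\Pi(\hat S)\ge\Pi(S^\circ)\ge h(K_L)$ in every model in $\mathcal M(L,\kappa)$. In some model in the class, both inequalities are equalities.

**Proposition 1.** In a model in $\mathcal M(L,\kappa)$ with $|S|\le k$, let $T$ consist of the $m$ features with largest $|c_j|$ in each layer, or the whole layer if it is smaller. Then $\Pi(T)\ge h(\kappa)\big(1+\sqrt{\kappa k/m}\big)^{-2}$.

### Proofs

We first prove the inequality behind the threshold, then construct models that attain it.

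**Lemma 1.** *We have $D=\alpha\Sigma+(1-\alpha)\Sigma'$ for a real symmetric matrix $\Sigma'$ with spectrum in $[\lambda_{\min},\lambda_{\max}]$.*

*Proof.* Let $\Phi$ multiply the coordinates in layer $l$ by $e^{2\pi il/L}$. Then $D=L^{-1}\sum_{j=0}^{L-1}\Phi^j\Sigma\Phi^{-j}$. Let $\Sigma'$ be the average of the terms with $j\ge1$. It is Hermitian with spectrum in the stated interval. It is real because it equals $(D-\alpha\Sigma)/(1-\alpha)$. ∎

**Lemma 2.** *Suppose $\Delta\ge0$. Put $\mu=(\lambda_{\max}+\lambda_{\min})/2$ and $N=\frac12\|\beta-b\|^2+\|b\|^2$. Then*

$$
\Big\|\frac c\mu-\frac{\beta+\gamma b}{2}\Big\|^2\le\gamma\,(\beta\cdot b-\Delta N). \tag{4}
$$

*Proof.* Write $\Sigma=\mu(I+E)$ and $\Sigma'=\mu(I+E')$, where $E$ and $E'$ are symmetric with norm at most $\rho$. Let $d=\beta-b$ and $z=\beta-\alpha b$. The equation $Db=\Sigma\beta$ becomes

$$
Ez=(1-\alpha)E'b-d. \tag{5}
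$$

Define $P=Ed+z$ and $Q=E'b-d/2$. By (5) and the symmetry of $E$,

$$
\begin{aligned}
\|P\|^2&\le\rho^2\|d\|^2+2(1-\alpha)\,d\cdot E'b-2\|d\|^2+\|z\|^2,\\
\|Q\|^2&\le\rho^2\|b\|^2-d\cdot E'b+\tfrac14\|d\|^2 .
\end{aligned}
$$

Add $2(1-\alpha)$ times the second line to the first. Substituting $\rho^2=(1+\alpha)/2-\Delta$ and $\|z\|^2-\|d\|^2=2(1-\alpha)\beta\cdot b-(1-\alpha^2)\|b\|^2$ gives

$$
\begin{aligned}
\|P\|^2+2(1-\alpha)\|Q\|^2&\le2(1-\alpha)\beta\cdot b-\Delta\|d\|^2-2(1-\alpha)\Delta\|b\|^2\\
&\le2(1-\alpha)(\beta\cdot b-\Delta N).
\end{aligned}\tag{6}
$$

Next, $(1-\alpha)\beta=z-\alpha d$. Applying $E$ and using (5),

$$
(1-\alpha)E\beta=(1-\alpha)Q-\alpha P-\tfrac{1+\alpha}{2}d+\alpha z=(1-\alpha)Q-\alpha P+\tfrac{1-\alpha}{2}(\gamma b-\beta).
$$

Since $c/\mu=\beta+E\beta$, the vector on the left of (4) equals $Q-\alpha P/(1-\alpha)$. By Cauchy–Schwarz and (6), its squared norm is at most

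$$
\Big(\frac1{2(1-\alpha)}+\frac{\alpha^2}{(1-\alpha)^2}\Big)\,2(1-\alpha)(\beta\cdot b-\Delta N)=\Big(1+\frac{2\alpha^2}{1-\alpha}\Big)(\beta\cdot b-\Delta N).
$$

The last factor is nonnegative by (6). The one before it is at most $\gamma$, because $\alpha\le1/2$. ∎

**Lemma 3.** *Suppose $\Delta>0$ and $0\le\delta<1$. If $\sum_{j\notin T}\beta_jb_j\le\delta\Delta N$, then $\Pi(T)\ge(1-\delta)^2\Delta^2/72$.*

*Proof.* Let $u=(\beta+\gamma b)\mathbf 1_T$. For $j\in T$,

$$
(c_j/\mu-u_j/2)^2\ge u_j^2/4-c_ju_j/\mu\ge\gamma\beta_jb_j-c_ju_j/\mu .
$$

Summing over $T$ and comparing with (4) gives $u\cdot c\ge\mu\gamma(1-\delta)\Delta N$. With $d=\beta-b$, Cauchy–Schwarz also gives

$$
\|b\|^2\le N,\qquad\|\beta\|^2\le3N,\qquad\|u\|^2\le\|d+(1+\gamma)b\|^2\le\big(2+(1+\gamma)^2\big)N\le6\gamma^2N. \tag{7}
$$

Because $\lambda_{\max}\le2\mu$, we have $v\,u^\top\Sigma u\le72\mu^2\gamma^2N^2$. Now apply (2). ∎

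For the examples, divide each layer into groups $U_l$ and $F_l$ of sizes $s,t\ge2$. For $w\in\mathbb R^2$, let $[w]$ be the vector equal to $w_1/\sqrt s$ on every $U_l$ and to $w_2/\sqrt t$ on every $F_l$. A *contrast* is a vector supported on one group whose entries sum to zero.

**Lemma 4.** *Let $M$ and $M'$ be symmetric $2\times2$ matrices with spectra in $[1-r,1+r]$, where $0\le r<1$, and let $\bar M=\alpha M+(1-\alpha)M'$. There is a correlation matrix $\Sigma$ with spectrum in $[1-r,1+r]$ such that*

$$
\Sigma[w]=[Mw],\qquad D[w]=[\bar Mw].
$$

*On the contrasts of each group, $\Sigma$ and $D$ act as the same scalar.*

*Proof.* The normalized indicators of the groups form $L$ orthonormal pairs. On their span, let the $(l,l')$ block of $\Sigma$ be $M'\mathbf 1_{l=l'}+\alpha(M-M')$. This operator acts as $M$ on vectors that are constant across layers, and as $M'$ on vectors that sum to zero across layers. Its diagonal blocks are $\bar M$.

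On the contrasts of $U_l$, let $\Sigma$ act as $1+(1-\bar M_{11})/(s-1)$. On those of $F_l$, let it act as $1+(1-\bar M_{22})/(t-1)$. Both scalars lie in $[1-r,1+r]$. A diagonal entry in $U_l$ equals $\bar M_{11}/s+(s-\bar M_{11})/s=1$, and likewise in $F_l$. ∎

**The critical model.** Apply Lemma 4 with

$$
M=\frac12\begin{pmatrix}1&\sqrt\gamma\\ \sqrt\gamma&3\end{pmatrix},\qquad M'=\frac12\begin{pmatrix}3&\sqrt\gamma\\ \sqrt\gamma&1\end{pmatrix},\qquad\bar M=\frac12\begin{pmatrix}4-\gamma&\sqrt\gamma\\ \sqrt\gamma&\gamma\end{pmatrix}.
$$

Both $M$ and $M'$ have eigenvalues $1\pm\sqrt{(1+\alpha)/2}$. Hence $\Sigma$ has condition number $\kappa_L$, and $\lambda_{\min}\ge1-\sqrt3/2>1/8$. Taking $\beta=[(1,0)]$ gives

$$
c=\big[\tfrac12(1,\sqrt\gamma)\big],\qquad b=\big[(0,\gamma^{-1/2})\big],\qquad v=L/2. \tag{8}
$$

Thus $S=\bigcup_lU_l$ and $S^\circ=\bigcup_lF_l$.

**Proof of Theorem 1.** For (a), apply Lemma 3 with $T=S\cap S^\circ$ and $\delta=0$.

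For (b), use the critical model with $s=2$ and the largest $t$ such that $L(t+2)\le p$. Fill the remaining coordinates with independent standard normal features. For large $p$, we have $Lt\ge p/2$. Each $j\in S^\circ$ has $c_j^2=\gamma/(4t)\le1/(2t)$, so

$$
\Pi(T)\le\frac{\|c_T\|^2}{\lambda_{\min}v}\le\frac{8|T|}{Lt}\le\frac{16|T|}{p}.\qquad∎
$$

**Proof of Theorem 2a.** Let $\omega_j=(D^{-1})_{jj}$, $\tau=2\sqrt{\log(p/q)}$ and $m=\lceil Ck/\Delta^2\rceil$. Define

$$
W_j=\frac{(D^{-1}X^\top Y)_j}{\sqrt{\omega_j}\,\|Y\|}.
$$

This statistic uses only the layer containing $j$. Each layer keeps its features with $|W_j|>\tau$, retaining only the $m$ largest if there are more.

The variable $(D^{-1}x)_j/\sqrt{\omega_j}$ is standard normal, and its correlation with $y$ is $r_j=b_j/\sqrt{\omega_jV}$. Therefore $W_j=Hr_j+e_j$, where $H=\|Y\|/\sqrt V$ and, given $Y$, $e_j\sim\mathcal N(0,1-r_j^2)$. The event $\max_j|e_j|\le\tau$ fails with probability at most $pe^{-\tau^2/2}\le q/p$. On this event $\hat S\subseteq S^\circ$. This proves $q$-reliability for every $n$, $\beta$ and $\sigma$.

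Since $H^2\sim\chi^2_n$, we also have $H\ge\sqrt n/2$ except with probability $e^{-n/4}$, which is at most $q/p$ when $C\ge4$. Assume that both events hold.

If $j\notin\hat S$, either $|W_j|\le\tau$, or $m$ other features have statistics at least as large in absolute value. One of those $m$ features has $|r_i|\le\|r\|/\sqrt m$. In both cases $|r_j|\le4\tau/\sqrt n+\|r\|/\sqrt m$. Using $1/\lambda_{\max}\le\omega_i\le1/\lambda_{\min}$ and $V\le\lambda_{\max}\|\beta\|^2/R^2$, we obtain

$$
|b_j|\le\sqrt\kappa\,\Big(\frac{4\tau\|\beta\|}{\sqrt{nR^2}}+\frac{\|b\|}{\sqrt m}\Big)\qquad(j\notin\hat S).
$$

Now $\|\beta\|_1\le\sqrt k\|\beta\|$ and $\kappa<\kappa_2<14$. By (7),

$$
\sum_{j\notin\hat S}\beta_jb_j\le\sqrt{14k}\,\Big(\frac{12\tau}{\sqrt{nR^2}}+\sqrt{\frac3m}\Big)N\le\frac{\Delta N}{2}
$$

for a sufficiently large absolute constant $C$. Lemma 3 with $\delta=1/2$ completes the proof. ∎

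**Proof of Theorem 2b.** Use the critical model with $s=2$ and $\sigma^2=4g$. Let $t$ be the largest multiple of $g$ with $L(t+2)\le p$, and fill the remaining coordinates as before. Then $R^2=L/(L+8g)$ and $n^2/t\to0$.

Fix a layer $l$, and let $\mathbb P_0$ be the law of its data $(X_{G_l},Y)$. We compare $\mathbb P_0$ with models in which most features of $F_l$ are null within the layer.

*Step 1: the alternatives.* On $F_l$, the vector $b$ has the constant value $(\gamma t)^{-1/2}$. Split $F_l$ into $t/g$ cells of size $g$. Let $J$ contain one uniformly chosen feature from each cell, independently across cells. Define a contrast on $F_l$ by

$$
(w_J)_j=(\gamma t)^{-1/2}\,(g\mathbf 1_{j\in J}-1).
$$

Then $\|w_J\|^2=(g-1)/\gamma$. By Lemma 4, $\Sigma w_J=Dw_J=aw_J$ for a scalar $a\in(0,2)$ that does not depend on $J$.

Keep $\Sigma$, replace $\beta$ by $\beta+w_J$, and replace $\sigma^2$ by $4g-a\|w_J\|^2>0$. The variance of $y$ is unchanged, and $b$ becomes $b+w_J$. The layer-informative features of $G_l$ are now exactly $J$. Let $\mathbb P_J$ be the law of the layer's data in this model, and let $\bar{\mathbb P}$ be its average over $J$.

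*Step 2: $\bar{\mathbb P}$ is close to $\mathbb P_0$.* Let $\sigma_0^2=V-1/2\ge4g$ be the residual variance of $y$ given the layer, under $\mathbb P_0$. Transform each observation to

$$
x'=D_l^{-1/2}x_{G_l},\qquad y'=(y-x_{G_l}\cdot b_{G_l})/\sigma_0 .
$$

Under $\mathbb P_0$, these are independent and standard normal. Under $\mathbb P_J$, they are jointly Gaussian with the same marginals and cross-covariance $\psi_J=\sqrt a\,w_J/\sigma_0$. Here $\|\psi_J\|^2\le1/2$.

By Mehler's formula, the likelihood ratio of one observation is

$$
\sum_{i\ge0}\|\psi_J\|^i\,H_i\big(x'\cdot\psi_J/\|\psi_J\|\big)\,H_i(y'),
$$

where the $H_i$ are the orthonormal Hermite polynomials. The inner product of two such ratios under $\mathbb P_0$ is $\sum_i(\psi_J\cdot\psi_{J'})^i$. With $Z=\psi_J\cdot\psi_{J'}$ for independent $J$ and $J'$, it follows that

$$
\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)=\mathbb E(1-Z)^{-n}-1 .
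$$

The variable $Z$ is a sum of $t/g$ independent centered terms, each at most $g/(2t)$ in absolute value. Hoeffding's lemma gives $\mathbb Ee^{\pm4nZ}\le e^{2n^2g/t}$. Since $|Z|\le1/2$,

$$
\chi^2\le\mathbb E\big(e^{2n|Z|}-1\big)\le\Big(\mathbb E\big(e^{2nZ}-e^{-2nZ}\big)^2\Big)^{1/2}\le\big(2e^{2n^2g/t}-2\big)^{1/2}\to0 .
$$

Hence the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ tends to zero.

*Step 3: the selector cannot locate $J$.* Let $\ell_J$ be the density of $\mathbb P_J$, and let $\xi_J=Y-X_{G_l}(b+w_J)_{G_l}$. The density depends on $J$ only through $\exp(-\|\xi_J\|^2/(2\sigma_1^2))$, where $\sigma_1^2=\sigma_0^2-a\|w_J\|^2\in[\sigma_0^2/2,\sigma_0^2]$.

Choose $\zeta$ with $(n+\log t)/\zeta^2\to0$ and $\zeta^2/\sqrt t\to0$. Let $\mathcal E_J$ be the event that $\xi_J$ and all columns $X_j$ with $j\in F_l$ have norm at most $\zeta$. The bound $\mathbb P(\chi_n^2>x)\le2^{n/2}e^{-x/4}$ and a union bound give $\mathbb P_J(\mathcal E_J^c)=o(1)$, uniformly in $J$.

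Suppose that $J'$ differs from $J$ in at most one cell. On $\mathcal E_J$, we have $\|\xi_{J'}-\xi_J\|\le2g\zeta/\sqrt t$. Consequently $\ell_J\le(1+\eta)\ell_{J'}$ on that event, for a deterministic $\eta=O(\zeta^2/\sqrt t)=o(1)$. For $j\in J$, average this bound over the $g$ sets $J'$ that agree with $J$ outside the cell of $j$:

$$
\ell_J\mathbf 1_{\mathcal E_J}\le\frac{1+\eta}{g}\sum_{J'}\ell_{J'} . \tag{9}
$$

Let $\varphi_j=\mathbf 1_{j\in\hat S_l}/(|\hat S_l|\vee1)$, and let $\bar{\mathbb E}$ average over $J$, the data and the seed. For fixed $j$, every $J'$ arises in (9) from exactly one $J$ containing $j$. Thus

$$
\bar{\mathbb E}\big[\varphi_j\mathbf 1_{j\in J}\mathbf 1_{\mathcal E_J}\big]\le\frac{1+\eta}{g}\,\bar{\mathbb E}\varphi_j .
$$

The $\varphi_j$ sum to $\mathbf 1_{\hat S_l\neq\emptyset}$. Reliability under each alternative therefore gives

$$
q\ge\bar{\mathbb E}\sum_{j\notin J}\varphi_j\ge\Big(1-\frac{1+\eta}{g}\Big)\bar{\mathbb P}(\hat S_l\ne\emptyset)-o(1).
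$$

By Step 2, $\mathbb P_0(\hat S_l\neq\emptyset)\le qg/(g-1)+o(1)$.

*Step 4: predictivity.* Let $T$ be the union of a fraction $\phi\ge\alpha$ of the layers. On restrictions of the vectors $[w]$, the matrix $\Sigma_{TT}$ acts as $M_\phi=\phi M+(1-\phi)M'$. With $c_0=\frac12(1,\sqrt\gamma)$, equations (2) and (8) give

$$
\Pi(T)=2\phi\,c_0^\top M_\phi^{-1}c_0=\phi\,\frac{1-\alpha+2\alpha(1-\phi)}{1-\alpha+2\phi(1-\phi)}\le\phi .
$$

By monotonicity, $\Pi(\hat S)\le L^{-1}\sum_l\mathbf 1_{\hat S_l\neq\emptyset}$. Taking expectations proves the bound on predictivity.

*Step 5: early fusion.* Treat all features as one layer, so that $D=\Sigma$ and $b=\beta$. Select the features with $|W_j|>\tau$, in the notation of part (a). For $j\in S$, we have $\beta_j=1/\sqrt2$ and $\omega_j\le8$, so $r_j\ge1/(4\sqrt V)$. On the two events used in part (a), the selected set equals $S$ once $n>256V\tau^2$. Here $V=L/2+4g$. ∎

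**Lemma 5.** *Under Assumption 1, $\mathbb P(\hat S\supseteq S^\circ)\to1$. Suppose further that $\Sigma$ is constructed as in Lemma 4, that $b$ is a positive multiple of $[(0,1)]$, and that*

$$
\sqrt{t/s}\;|\bar M_{12}|/\bar M_{22}<1 . \tag{10}
$$

*Then, with probability tending to one, $\hat S=S^\circ$ and $q_+=1/t$ in every layer.*

*Proof.* Fix a layer and a subsample, and restrict $\mathbb X$ and $Y$ to that subsample. Let $b^*$ be $b_{G_l}$ extended by zeros on the artificial features. Then

$$
\mathbb X^\top\mathbb X/\lfloor n/2\rfloor\to\Gamma\ \text{ in probability},\qquad\mathbb X^\top(Y-\mathbb Xb^*)=O_P(\sqrt n), \tag{11}
$$

where $\Gamma$ is positive definite. For knockoffs, the rows are independent, the residual is independent of $\mathbb X$, and $\Gamma$ is orthogonally similar to $(2D_l-\nu I)\oplus\nu I$. For permutations, $\Gamma=D_l\oplus I$. Indeed, the inner product of a permuted column with another column, or with the residual, has mean $O_P(1)$ and variance $O_P(n)$ conditionally on everything but that permutation.

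The Lasso optimality conditions and (11) give $\|\hat u-b^*\|=O_P(n^{-1/2}+\max\Lambda_n/n)$, uniformly over the grid. There are finitely many subsamples, so with probability tending to one every layer-informative feature has $f_j=1$. Such a feature is selected for any $\theta\in[0,1]$.

For the second claim, write $F=F_l$. Consider the vector supported on $F$ with

$$
\hat u_F=(\mathbb X_F^\top\mathbb X_F)^{-1}\big(\mathbb X_F^\top Y-\tfrac\lambda2\mathbf 1\big).
$$

Its entries on $F$ are positive with probability tending to one. For $j\notin F$, (11) shows that $2\mathbb X_j^\top(Y-\mathbb X\hat u)/\lambda$ converges to $\Gamma_{jF}\Gamma_{FF}^{-1}\mathbf 1$, uniformly over the grid. Since $\Gamma_{FF}\mathbf 1=\bar M_{22}\mathbf 1$, this limit equals

- $\sqrt{t/s}\,\bar M_{12}/\bar M_{22}$ for a feature in $U_l$ or its knockoff;
- $1-\nu/\bar M_{22}$ for the knockoff of a feature in $F$;
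- $0$ for a permuted column.

All three lie in $(-1,1)$, by (10) and because $\bar M_{22}\ge\lambda_{\min}(D_l)$. With probability tending to one, $\hat u$ is therefore the unique Lasso solution for every subsample and penalty, and $f_j=\mathbf 1_{j\in F}$. The ratio (3) then equals $1/t$ for $\theta>0$ and exceeds $1$ at $\theta=0$. ∎

**Proof of Theorem 3.** (a) For $\kappa<\kappa_L$, combine Theorem 1a with Lemma 5. For $\kappa\ge\kappa_L$, take the critical model with $s=t$. The left side of (10) is $\gamma^{-1/2}<1$, so Lemma 5 applies.

(b) The first inequality follows from Lemma 5. By Lemma 1, $\Sigma/\kappa\preceq\Sigma'\preceq\kappa\Sigma$, and hence

$$
\big(\alpha+(1-\alpha)/\kappa\big)\Sigma\preceq D\preceq\big(\alpha+(1-\alpha)\kappa\big)\Sigma .
$$

Thus $A=D^{-1/2}\Sigma D^{-1/2}$ has condition number at most $K_L$.

The Kantorovich inequality [11] states that a positive definite matrix $A$ with condition number at most $K$ satisfies

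$$
\|u\|^4\ge h(K)\,(u^\top Au)(u^\top A^{-1}u)\qquad\text{for all }u . \tag{12}
$$

Taking $u=D^{-1/2}c$ gives $(b\cdot c)^2\ge h(K_L)\,(b^\top\Sigma b)\,v$. By (2), $\Pi(S^\circ)\ge h(K_L)$.

For equality, start from $M=\operatorname{diag}(1-\rho,1+\rho)$ and $M'=\operatorname{diag}(1+\rho,1-\rho)$. The matrix $\bar M^{-1/2}M\bar M^{-1/2}$ is diagonal with condition number $K_L$, so (12) is an equality at $u=(1,1)$. Put $b_0=\bar M^{-1/2}u$, $c_0=\bar Mb_0$ and $\beta_0=M^{-1}c_0$. Rotate these vectors and matrices together so that $b_0$ is a positive multiple of $(0,1)$.

Apply Lemma 4 and set $\beta=[\beta_0]$. Then $b=[b_0]$, and $c_{S^\circ}$ is an eigenvector of $\Sigma_{S^\circ S^\circ}$ with eigenvalue $M_{22}$. Therefore

$$
\Pi(S^\circ)=\frac{(b_0\cdot c_0)^2}{(b_0^\top Mb_0)(c_0^\top M^{-1}c_0)}=h(K_L).
$$

Choose $t=2$ and $s$ large enough for (10) to hold. Lemma 5 gives $\hat S=S^\circ$ with probability tending to one. ∎

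**Proof of Proposition 1.** Let $u=c\mathbf 1_T$. Every $j\notin T$ has $|c_j|\le\|u\|/\sqrt m$. By Cauchy–Schwarz,

$$
v=\beta\cdot c\le\beta\cdot u+\sqrt{k/m}\,\|\beta\|\|u\|\le\big(1+\sqrt{\kappa k/m}\big)\sqrt{v\;u^\top\Sigma^{-1}u}.
$$

Hence $v\le(1+\sqrt{\kappa k/m})^2\,u^\top\Sigma^{-1}u$. Since $u\cdot c=\|u\|^2$, the claim follows from (2) and from (12) with $A=\Sigma$. ∎
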